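# Inadmissibility of the Langevin proposal and admissible design of locally-balanced Metropolis–Hastings algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A first order locally-balanced Metropolis–Hastings algorithm is specified by a balancing function and a noise distribution. Vogrinc, Livingstone and Zanella optimised this pair for a known target of product form. We ask which pairs are admissible when the target is unknown and its coordinates may be dependent, measuring efficiency by asymptotic expected squared jump distance. We first show that the Metropolis-adjusted Langevin algorithm is inadmissible. The balancing function $(t^{1/4}+t^{3/4})/2$, used with uniform or three point noise, is strictly more efficient on every smooth target and in every coordinate system, with the same number of gradient evaluations and no extra tuning parameter. We then give a necessary and sufficient condition for one design to dominate another on log-concave targets, and find all designs that are admissible for that class. Among noise distributions with kurtosis at most four, they are Rademacher noise and three point noise with a balancing function satisfying $g''(1)\ge-3/14$. We also show that Rademacher noise is optimal for the Barker proposal on all log-concave targets, but not on all dependent targets.

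## 1 Introduction

Advice on the design of a Markov chain Monte Carlo algorithm is most useful when it does not depend on the target distribution. The rule that the Metropolis-adjusted Langevin algorithm should accept 57% of its proposals [8] is of this kind. It says how to tune that algorithm, but not whether some other algorithm of the same cost should always be preferred to it.

The first order locally-balanced proposals of Livingstone and Zanella [7], which build on [15], are a natural setting for the second question. They use one gradient evaluation per iteration, and include the Langevin and Barker proposals. Vogrinc, Livingstone and Zanella [12] computed the asymptotic efficiency of each member of the class on product targets. They found that Rademacher noise is best for the Barker proposal, and that the overall optimum is approached by noise supported on three points. Their optimal balancing function, however, is built from integrals under the target, and their formula does not apply to dependent coordinates.

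Other improvements on the Langevin proposal achieve better scaling with dimension by using higher derivatives or more elaborate integrators [4, 5]. Scaling limits beyond the product setting are known for random walk and Langevin proposals [1, 2, 3, 14], and the framework of [4] covers products of multivariate blocks. These results do not rank locally-balanced designs. A further obstacle to such a ranking is that non-Gaussian noise depends on the coordinate system, an issue recently taken up in [13].

In this paper we treat the choice of design as a decision problem, with the target as the unknown parameter. In Section 3 we show that for an arbitrary target the design affects efficiency only through two quadratic polynomials. The argument is an integration by parts which turns a difference of risks into the expectation of a quantity of fixed sign, as in Stein's analysis of the normal mean [10]. It yields fixed designs that beat the Langevin proposal on every target. In Section 4 we find exactly which values of the two polynomials matter for log-concave targets, and use this to determine the admissible designs. The answer is very different from the one for product targets, where only Rademacher noise is admissible. Section 5 is a discussion, and longer proofs are in the appendices.

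## 2 Locally-balanced designs

### 2.1 General framework

Let $\mathcal T$ be the set of probability densities $\pi=e^\phi$ on $\mathbb R^n$, for any $n\ge1$, such that $\phi$ is infinitely differentiable and each of its partial derivatives of order two or more is bounded. Subscripts on $\phi$ denote partial derivatives. The class contains all non-degenerate Gaussians, finite mixtures of Gaussians with a common covariance, and logistic regression posteriors with Gaussian priors. It is closed under invertible linear maps, so our results hold under any fixed preconditioning. We write $\mathcal L$ for its log-concave members.

A *design* is a pair $(g,\mu)$ with the following properties.

- The balancing function $g$ is positive, with $g(t)=tg(1/t)$ and $g(1)=1$. The function $b(x)=\log g(e^x)$ has bounded derivatives of every positive order.
- The noise distribution $\mu$ on $\mathbb R$ is symmetric with unit variance, and $\int e^{\epsilon w^2}\mu(dw)<\infty$ for some $\epsilon>0$.

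Set $Z(c)=\int e^{b(cw)}\mu(dw)$ and $p(c,w)=e^{b(cw)}/Z(c)$. From the state $x$ the algorithm proposes $y=x+\sigma w$, where the $w_i$ are independent with laws $p(\sigma\phi_i(x),w_i)\mu(dw_i)$. It accepts with probability $1\wedge e^\rho$, where
$$
\rho=\phi(y)-\phi(x)+\sum_{i=1}^n\log\frac{p(\sigma\phi_i(y),-w_i)}{p(\sigma\phi_i(x),w_i)} .
$$

Writing $\mu_4$ and $\mu_6$ for the fourth and sixth moments of $\mu$, we use the parameters
$$
a=\mu_4,\qquad r=\mu_6-\mu_4^2,\qquad q=12b''(0)=3+12g''(1),\qquad \tau=(a-1)q .
$$
Any real $q$ is attained by $g(t)=t^{1/2}\{\cosh(\log t)\}^{q/12}$. The Langevin design has $g(t)=t^{1/2}$ and Gaussian noise, so that $(a,r,q)=(3,6,0)$. We mark its associated quantities with the letter $L$. The Barker choice $g(t)=2t/(1+t)$ has $q=-3$.

We always have $a\ge1$ and $r=\int(w^3-aw)^2\mu(dw)\ge0$. Hence $r=0$ exactly when $\mu$ is the law $\nu(a)$ with mass $1/(2a)$ at each of $\pm\sqrt a$ and its remaining mass at zero. We call $\nu(1)$ *Rademacher* noise, and $\nu(a)$ with $a>1$ *three point* noise.

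### 2.2 Asymptotic efficiency

A Taylor expansion, given in Appendix B.1, shows that $\rho=\sigma^3T(x,w)+O(\sigma^4)$, where
$$
T(x,w)=-\frac1{12}\Big[\sum_{i,j,l}\phi_{ijl}w_iw_jw_l+\sum_{i,j}\{3-q(w_i^2-1)\}\phi_i\phi_{ij}w_j\Big]. \tag{1}
$$
With $X\sim\pi$ and $Y$ the proposal from $X$, define
$$
V(x)=\int T(x,w)^2\mu^{\otimes n}(dw),\qquad \Theta=\mathbb E[V(X)],\qquad
\mathcal E_n(\sigma)=\frac1n\mathbb E\big[|Y-X|^2(1\wedge e^\rho)\big].
$$
Thus $\mathcal E_n$ is the expected squared jump distance per coordinate. In high dimensions it is governed by $V$, under the following conditions.

**Assumption 1.** The targets $\pi_n\in\mathcal T$ are defined on $\mathbb R^n$, and there are constants $K,K_2,K_3,\dots$, independent of $n$, such that

1. for each $m\ge2$ the partial derivatives of $\log\pi_n$ of order $m$ are bounded by $K_m$;
2. the graph joining $i\ne j$ when $\partial_i\partial_j\log\pi_n\not\equiv0$ has degree at most $K$;
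3. $\operatorname{var}(X_i\mid X_{-i})\le K$ almost surely, for every $i$.

No convexity, homogeneity or decay of correlations is required. Below, $\Phi$ is the standard Normal distribution function.

**Proposition 1.** *Fix a design and let Assumption 1 hold.*

*(i) If $\ell_n$ is bounded away from zero and infinity, then*
$$
n^{1/3}\mathcal E_n(\ell_nn^{-1/6})=2\ell_n^2\,\mathbb E\Big[\Phi\Big(-\tfrac12\ell_n^3\sqrt{V(X)/n}\Big)\Big]+o(1).
$$

*(ii) If $\mathbb P\{V(X)<cn\}=O(1/n)$ for some $c>0$, then there are $\sigma_0,C>0$ such that $n^{1/3}\mathcal E_n(\ell n^{-1/6})\le C\min(\ell^2,\ell^{-1})$ whenever $\ell n^{-1/6}\le\sigma_0$.*

In particular, take any $\pi\in\mathcal T$ on $\mathbb R^d$ with $\Theta=\Theta(\pi)>0$, and let $\pi_n$ consist of $n/d$ independent copies of it. Then $V(X)$ is a sum of independent and identically distributed terms, and Proposition 1 gives
$$
n^{1/3}\sup_{\sigma\le\sigma_0}\mathcal E_n(\sigma)\to C_h(\Theta/d)^{-1/3},\qquad C_h=\max_{\ell>0}2\ell^2\Phi(-\ell^3/2)\approx0.652. \tag{2}
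$$
For $d=1$ this is the efficiency found in [12], where $\Theta$ is called $\theta^2$. We therefore regard $\Theta$ as the risk of a design, and $(\Theta/\tilde\Theta)^{1/3}$ as the relative efficiency of a second design with risk $\tilde\Theta$.

**Definition 1.** A design *dominates* another on a class of targets if its risk is never larger on that class and is sometimes smaller. A design is *admissible* for the class if no design dominates it.

## 3 A universal improvement on the Langevin proposal

### 3.1 The risk of a design on a dependent target

To each design we attach the polynomials
$$
\begin{aligned}
P(k)&=(ak+3-\tau)^2+r(k-q)^2,\\
R(k)&=15(a-3)k^2+6(a-3-2\tau)k+\tau(q-6).
\end{aligned}\tag{3}
$$
For the Langevin design $P_L(k)=15k^2+18k+9$ and $R_L=0$. Given a quadratic $Q(k)=c_2k^2+c_1k+c_0$, write $Q[u,v]=c_2u^2+c_1uv+c_0v^2$. For all $i$ and $j$ set
$$
u_{ij}=\phi_{iij},\qquad v_{ij}=\phi_i\phi_{ij}.
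$$

**Theorem 1.** *For each $\pi\in\mathcal T$ there is a function $\Omega$, not depending on the design, such that every design satisfies*
$$
144\,\Theta=\mathbb E[\Omega]+\sum_i\mathbb E\,P[u_{ii},v_{ii}]+\sum_{i\ne j}\mathbb E\,R[u_{ij},v_{ij}]. \tag{4}
$$

*Proof.* The polynomials $1$, $w$, $w^2-1$ and $w^3-aw$ are orthogonal in $L^2(\mu)$, with squared norms $1$, $1$, $a-1$ and $r$. Put
$$
\Lambda_j=\sum_i(u_{ij}+v_{ij}),\qquad z_{ij}=(3-a)u_{ij}+\tau v_{ij},
$$
and let $\sum^*$ denote a sum over ordered triples of distinct indices. Rearranging (1) gives
$$
\begin{aligned}
-12T={}&\sum\nolimits^*\phi_{ijl}w_iw_jw_l+\sum_{i\ne j}(3u_{ij}-qv_{ij})(w_i^2-1)w_j\\
&+\sum_j(u_{jj}-qv_{jj})(w_j^3-aw_j)+\sum_j(3\Lambda_j-z_{jj})w_j .
\end{aligned}
$$
By orthogonality,
$$
144V=6\sum\nolimits^*\phi_{ijl}^2+(a-1)\sum_{i\ne j}(3u_{ij}-qv_{ij})^2+r\sum_j(u_{jj}-qv_{jj})^2+\sum_j(3\Lambda_j-z_{jj})^2. \tag{5}
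$$

The difficult term is the cross product $\Lambda_jz_{jj}$, which has no evident sign. Define $\delta_ih=\partial_ih+\phi_ih$, so that $\delta_i\phi_{ij}=u_{ij}+v_{ij}$. Since $z_{ji}=\partial_i\{(3-a)\phi_{jj}+\tau\phi_j^2/2\}$, we have $\partial_iz_{jj}=\partial_jz_{ji}$. Therefore
$$
\delta_i(\phi_{ij}z_{jj})-\delta_j(\phi_{ij}z_{ji})=(u_{ij}+v_{ij})z_{jj}-(u_{ji}+v_{ji})z_{ji}.
$$
Let $S$ be the sum of the left-hand side over $i$ and $j$. Then
$$
\sum_j\Lambda_jz_{jj}=\sum_{i,j}(u_{ij}+v_{ij})z_{ij}+S.
$$
We substitute this into (5) and use two algebraic identities, valid for $z=(3-a)u+\tau v$:
$$
\begin{aligned}
r(u-qv)^2+z^2-6(u+v)z&=P[u,v]-9(u+v)^2,\\
(a-1)(3u-qv)^2-6(u+v)z&=R[u,v]+18u^2 .
\end{aligned}
$$
The result is
$$
144V=\Omega+\sum_iP[u_{ii},v_{ii}]+\sum_{i\ne j}R[u_{ij},v_{ij}]-6S, \tag{6}
$$
where
$$
\Omega=6\sum\nolimits^*\phi_{ijl}^2+9\sum_j\{\Lambda_j^2-(u_{jj}+v_{jj})^2\}+18\sum_{i\ne j}u_{ij}^2 .
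$$
Finally $\mathbb E[S]=0$ by integration by parts (Lemma 2 in Appendix C). ∎

For a product target the first and last terms of (4) vanish, and we recover the formula of [12]. The interaction between the design and dependence is carried entirely by $R$.

### 3.2 Inadmissibility

Consider the balancing function
$$
g_*(t)=\tfrac12\big(t^{1/4}+t^{3/4}\big),
$$
which belongs to a family introduced in [12] and has $q=3/4$.

**Theorem 2.** *Let $g=g_*$, and let $\mu$ be either $\nu(2)$ or the uniform distribution on $[-\sqrt3,\sqrt3]$.*

*(i) For every $\pi\in\mathcal T$ we have $\Theta<\Theta_L$.*

*(ii) For every sequence of targets satisfying Assumption 1, and all sufficiently small $\sigma_0>0$,*
$$
\liminf_{n\to\infty}\ \frac{\sup_{\sigma\le\sigma_0}\mathcal E_n(\sigma)}{\sup_{\sigma\le\sigma_0}\mathcal E^L_n(\sigma)}>1 .
$$

*Proof of (i).* For $\nu(2)$ we have $(a,r,\tau)=(2,0,3/4)$, and
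$$
P_L-P=11k^2+9k+\tfrac{63}{16},\qquad -R=15\big(k+\tfrac12\big)^2+\tfrac3{16}.
$$
For uniform noise $(a,r,\tau)=(9/5,108/175,3/5)$, and
$$
P_L-P=\tfrac{78}7k^2+\tfrac{72}7k+\tfrac{81}{28},\qquad -R=18\big(k+\tfrac25\big)^2+\tfrac{27}{100}.
$$
All four quadratics have a positive minimum. By (4), $\Theta_L-\Theta\ge c\sum_i\mathbb E[v_{ii}^2]$ for some $c>0$. If $v_{ii}=\partial_i(\phi_i^2/2)$ vanished identically, then $\phi$ would be affine in $x_i$ and $e^\phi$ would not be integrable. The difference is therefore positive. ∎

Part (ii), proved in Appendix B.2, shows that the improvement does not rely on the independent blocks used in (2). Both proposals can be sampled directly and have explicit normalising constants (Appendix A). The uniform version has a positive density on a cube centred at the current state, so it gives a $\pi$-irreducible chain.

**Example 1.** Take a Gaussian target with precision matrix $H$. Then $u_{ij}=0$, $\mathbb E[v_{ij}^2]=H_{ii}H_{ij}^2$ and $16\Theta_L=\operatorname{tr}H^3$. The design $(g_*,\nu(2))$ has
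$$
16\,\Theta=\operatorname{tr}H^3-\tfrac7{16}\sum_{i,j}H_{ii}H_{ij}^2 .
$$
For diagonal $H$ it is $(4/3)^{2/3}\approx1.21$ times as efficient as the Langevin design. For $H=I+\mathbf 1\mathbf 1^\top$ the trace has order $n^3$, while the two sums in (4) are $O(n^2)$ for any design. Thus no design improves on the Langevin design by a factor bounded away from one over all of $\mathcal T$.

**Example 2.** We can write $P_L=6k^2+9(k+1)^2$ and $ak+3-\tau=(a-3+\tau)k+(3-\tau)(k+1)$. When $r=0$, the Cauchy–Schwarz inequality then gives
$$
P\le\Big\{\frac{(a-3+\tau)^2}6+\frac{(3-\tau)^2}9\Big\}P_L . \tag{7}
$$
For $(g_*,\nu(2))$ the constant is $55/96$, so the relative efficiency exceeds $1.20$ on every product target. For the hyperbolic target of [12], the integrals reported there give $1.49$ with three point noise and $1.52$ with uniform noise.

## 4 Admissible choices among the class of locally-balanced algorithms

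### 4.1 Comparing two designs

By Theorem 1, a design whose polynomials are both smaller on all of $\mathbb R$ has smaller risk. To find the admissible designs we need a converse, and hence need to know which values of $k$ a target can detect. We use tildes for quantities belonging to a second design.

**Theorem 3.** *(i) We have $\tilde\Theta\le\Theta$ on all of $\mathcal L$ if and only if*
$$
\tilde P\le P\ \text{ on }[-2/5,\infty)\qquad\text{and}\qquad \tilde R\le R\ \text{ on }[-1/2,\infty). \tag{8}
$$
*In that case the second design dominates the first on $\mathcal L$, unless $(\tilde P,\tilde R)=(P,R)$.*

*(ii) If $\tilde\Theta\le\Theta$ on all of $\mathcal T$, then $\tilde R\le R$ on $\mathbb R$.*

The proof is in Appendix B.3. The two thresholds come from integral inequalities for log-concave densities, which the theorem shows to be sharp.

### 4.2 Designs that improve on the Langevin proposal

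**Corollary 1.** *If $\Theta\le\Theta_L$ on all of $\mathcal T$, then*
$$
a\le3\qquad\text{and}\qquad 3(3-a)^2-18(3-a)(a-1)q+(a-1)(7a+3)q^2\le0. \tag{9}
$$
*Conversely, every three point design satisfying (9) dominates the Langevin design on $\mathcal T$. Some $q$ satisfies (9) if and only if $3/2\le a\le3$.*

At $a=3/2$ the law $\nu(a)$ is uniform on its three points, and (9) forces $g''(1)=-1/6$. At $a=3$ it is the three point variable used in weak second order schemes for diffusions [6], and (9) forces $q=0$. Likewise $q=0$ forces $a=3$. A design with $(a,q)=(3,0)$ has the same risk as the Langevin design on every Gaussian target. Strict improvement on all targets therefore requires changing both the noise and the balancing function.

The gain in Example 1 is close to the most that can be had without a loss elsewhere.

**Corollary 2.** *Among designs with $\Theta\le\Theta_L$ on all of $\mathcal L$, the largest efficiency relative to the Langevin design on a standard Gaussian target is $(1-\sqrt3/6)^{-2/3}\approx1.255$.*

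*Proof.* Condition (8) gives $R(-1/2)=(a-1)q^2-\frac34(3-a)\le0$. Hence $\tau^2\le\frac34(a-1)(3-a)\le\frac34$. On a standard Gaussian target it follows that
$$
\Theta/\Theta_L=P(0)/9\ge(1-\sqrt3/6)^2,
$$
with equality for $(a,r,q)=(2,0,\sqrt3/2)$. For this design $P\le P_L$ by (7). Also $R$ is concave with $R(-1/2)=0$ and $R'(-1/2)=9-6\sqrt3<0$, so (8) holds. ∎

### 4.3 The choice of noise in the Barker algorithm

**Corollary 3.** *Let $g(t)=2t/(1+t)$. Rademacher noise minimises the risk on every log-concave target. For each other noise distribution, however, there is a target in $\mathcal T$ on which it has strictly smaller risk than Rademacher noise.*

*Proof.* Setting $q=-3$ in (3) gives
$$
P(k)=\mu_6(k+3)^2,\qquad R(k)=-30k^2-12k+3(a-1)(5k+9)(k+1).
$$
Rademacher noise uniquely minimises both $\mu_6$ and $a$. The coefficient of $a-1$ is positive on $[-1/2,\infty)$ and negative on $(-9/5,-1)$. The claims follow from the two parts of Theorem 3. ∎

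### 4.4 The admissible designs

**Theorem 4.** *A design is admissible for $\mathcal L$ if and only if one of the following holds.*

1. *The noise is Rademacher.*
2. *The noise is three point and $q\ge3/7$, that is, $g''(1)\ge-3/14$.*
3. *The noise is three point, and $k_0=(\tau-3)/a$ satisfies $k_0\ge-2/5$ and $5(q-k_0)^2+7k_0^2+18k_0+3\ge0$.*

*When $\mu_4\le4$ the third case is contained in the second. All of these designs are also admissible for $\mathcal T$.*

In particular $(g_*,\nu(2))$ is an admissible improvement on the Langevin design. The Barker balancing function has $k_0=-3$, so it is admissible for $\mathcal L$ only with Rademacher noise.

*Proof.* We use Theorem 3(i) throughout. If $r>0$, replacing $\mu$ by $\nu(a)$ lowers $P$ and leaves $R$ unchanged, so the design is inadmissible. The leading coefficient of $P$ is $\mu_6$, which Rademacher noise uniquely minimises. Since all Rademacher designs share the same $P$ and $R$, they are admissible.

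Now fix a three point design. If it is dominated, then it is dominated by a design with $\tilde r=0$. For such a competitor put $\Delta_a=\tilde a-a$ and $\Delta_\tau=\tilde\tau-\tau$. Domination requires $(\Delta_a,\Delta_\tau)\ne(0,0)$, and comparing the leading coefficients of $P$ and $\tilde P$ shows that it requires $\Delta_a\le0$. From (3),
$$
\tilde R(k)-R(k)=\Delta_a(15k^2+6k-q^2)+\Delta_\tau(2q-6-12k)+\varepsilon, \tag{10}
$$
where $\varepsilon=(\tilde a-1)(\tilde q-q)^2\ge0$. Note that $(\tilde a-1)(\tilde q-q)=\Delta_\tau-q\Delta_a$. Thus $\varepsilon=0$ implies $\Delta_\tau=q\Delta_a$, and $\varepsilon=O(\Delta_a^2+\Delta_\tau^2)$ for small perturbations.

If $\Delta_\tau=\kappa\Delta_a$, then (10) reads $\tilde R-R=\Delta_aJ_\kappa+\varepsilon$, where
$$
J_\kappa(k)=15\Big(k-\frac{2\kappa-1}5\Big)^2-(q-\kappa)^2-\frac{7\kappa^2+18\kappa+3}5 . \tag{11}
$$
We distinguish three cases.

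*Suppose that $q\ge3/7$.* At the point $k_1=(q-3)/6>-1/2$, the right-hand side of (10) equals
$$
-\Delta_a(7q-3)(q+3)/12+\varepsilon\ge0.
$$
For a dominating design this value must be zero. Then $\Delta_\tau=q\Delta_a$, and $k_1$ is an interior maximum of $\tilde R-R$ on $[-1/2,\infty)$. The derivative there is $-(7q+9)\Delta_a$, so $\Delta_a=\Delta_\tau=0$. Hence the design is admissible.

*Suppose that $k_0\ge-2/5$.* As $P=a^2(k-k_0)^2$, the condition on $\tilde P$ in (8) forces $\tilde P(k_0)=0$. A distinct competitor therefore satisfies that condition exactly when $\Delta_a<0$ and $\Delta_\tau=k_0\Delta_a$.

If $\min J_{k_0}>0$, then $\tilde R<R$ for small negative $\Delta_a$, and the design is inadmissible. If $\min J_{k_0}\le0$, we evaluate at the minimiser $(2k_0-1)/5>-1/2$ and find that domination requires $\varepsilon=0$, and hence $q=k_0$. This is impossible, because $q-k_0=(k_0+3)/(a-1)>0$. So the design is admissible exactly when $\min J_{k_0}\le0$, which by (11) is the inequality in case 3.

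*Suppose that $k_0<-2/5$ and $q<3/7$.* Now $ak+3-\tau$ is positive on $[-2/5,\infty)$, and it stays positive there under small changes of $(a,\tau)$.

If $q<0$, take $\Delta_a=0$ and small $\Delta_\tau>0$. This lowers $P$ on $[-2/5,\infty)$, and (10) is at most $2q\Delta_\tau+O(\Delta_\tau^2)<0$ on $[-1/2,\infty)$.

If $0\le q<3/7$, take small $\Delta_a<0$ and $\Delta_\tau=-\frac47\Delta_a$. This changes $ak+3-\tau$ by $\Delta_a(k+4/7)$, so again it lowers $P$ on $[-2/5,\infty)$. It also lowers $R$, since $\min J_{-4/7}=1-(q+4/7)^2>0$. In both situations the design is inadmissible.

This proves the characterisation. If $a\le4$ and $k_0\ge-2/5$, then $q\ge(3-2a/5)/(a-1)\ge7/15>3/7$. Finally, suppose that a design is admissible for $\mathcal L$ and that a second design is no worse on all of $\mathcal T$. By Theorem 3(i) they have the same polynomials, and so by (4) they have the same risk everywhere. ∎

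### 4.5 The contrast with product targets

**Proposition 2.** *For any design and any $\tilde a>1$, there is a design with noise $\nu(\tilde a)$ such that $\tilde\Theta\le(\tilde a^2/\mu_6)\Theta$ on every product target in $\mathcal T$. The designs admissible for product targets are exactly those with Rademacher noise.*

*Proof.* The quadratic $P$ is non-negative with leading coefficient $\mu_6$, so $P(k)\ge\mu_6(k-k_*)^2$, where $k_*$ is its minimiser. Choosing $\tilde\tau=3+\tilde ak_*$ gives $\tilde P=\tilde a^2(k-k_*)^2$, which proves the inequality.

For $k>0$ the one-dimensional target $\pi\propto(\cosh x)^{-2/k}$ satisfies $\phi'''=k\phi'\phi''$, so that $\tilde\Theta/\Theta=\tilde P(k)/P(k)$ whenever $P(k)>0$. For any two designs this ratio tends to $\tilde\mu_6/\mu_6$ as $k\to\infty$. Hence the construction gives domination when $1<\tilde a^2<\mu_6$, and no design dominates one with $\mu_6=1$. ∎

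For the Langevin design $k_*=-3/5$. A single design can therefore be nearly $15^{1/3}\approx2.47$ times as efficient on all product targets at once.

This gain does not survive dependence. If $k_*\ne-3$ and $\tilde a\to1$, then the constant term of $\tilde R$ tends to infinity, while the other coefficients of $\tilde P$ and $\tilde R$ stay bounded. Moreover $v_{ij}\equiv0$ implies $\phi_{ij}\equiv0$, since $\phi_i$ cannot vanish on an open set where $\phi_{ij}\neq0$. By (4), the risk tends to infinity on every target that is not of product form. The same applies to the sequence of designs approaching the optimum in Section 4.3 of [12], which has this form with $k_*=C_\phi/B_\phi$ in their notation, unless that ratio equals $-3$.

## 5 Discussion

It was known from [12] that the Langevin design can be improved once a product target is specified. The results here show that neither knowledge of the target nor independence is needed. Of the two designs in Theorem 2, the one with uniform noise can be used as it stands. The admissible designs all have discrete noise and give reducible chains, so in practice they should be slightly smoothed, as suggested for Rademacher noise in [12]. The quadratic forms in the proof of Theorem 2 are positive definite, so its conclusions survive small changes to $\mu_4$, $\mu_6$ and $g''(1)$.

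Our results concern expected squared jump distance at stationarity. They do not address convergence from a poor starting point or robustness to tuning, and the numerical values above come from formulae rather than simulation. Our smoothness conditions are stronger than those of [12]. The comparisons of risk allow arbitrary dependence, but their translation into jump distances uses the bounded degree in Assumption 1, which it would be useful to relax. It also remains open to describe all the designs that are admissible for $\mathcal T$.

## Appendix A. Sampling from the proposals of Theorem 2

Fix a coordinate and put $c=\sigma\phi_i(x)$. For three point noise, $w_i$ takes the values $-\sqrt2$, $0$ and $\sqrt2$ with probabilities proportional to $g_*(e^{-\sqrt2c})$, $2$ and $g_*(e^{\sqrt2c})$. These weights sum to $4Z(c)$.

For uniform noise let $\mathcal M(\lambda)=\sinh(\sqrt3\lambda)/(\sqrt3\lambda)$, so that $Z(c)=\{\mathcal M(c/4)+\mathcal M(3c/4)\}/2$. Choose $\lambda\in\{c/4,3c/4\}$ with probability proportional to $\mathcal M(\lambda)$, draw $U$ uniformly on $(0,1)$, and set
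$$
w_i=\lambda^{-1}\log\big\{Ue^{\sqrt3\lambda}+(1-U)e^{-\sqrt3\lambda}\big\}.
$$
The case $c=0$ is interpreted by continuity.

## Appendix B. Proofs

We first fix some terminology under Assumption 1. Constants $c$ and $C$ do not depend on $n$ or on the coordinate, and may change between lines. An index is *near* $i$ if it lies within a bounded graph distance of $i$. A function of $x$ is *local at $i$* if it is a polynomial in partial derivatives of $\phi$, of positive order, whose indices are all near $i$. The degree, coefficients, orders and distance are bounded independently of $n$ and $i$. If $h$ is local at $i$, then $\partial_jh$ vanishes unless $j$ is near $i$, and it is local at both indices. A *local sum* has the form $\sum_ih_i$ with $h_i$ local at $i$.

### B.1 Section 2

*Proof of Proposition 1.* Write $\mathbb E_x$ for expectation over $w$ under the proposal from $x$.

**Step 1: expansions.** The balancing identity says that $b(x)-x/2$ is even. Hence $\log p(c,w)=cw/2+\Gamma(c,w)$, where $\Gamma$ is even in each argument and
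$$
\Gamma(c,w)=\frac{c^2}{24}\{q(w^2-1)-3\}+O(c^4).
$$
It follows that $\rho=\sum_i\rho_i$, with
$$
\rho_i=\sigma w_i\Big\{\int_0^1\phi_i(x+s\sigma w)\,ds-\frac{\phi_i(x)+\phi_i(y)}2\Big\}+\Gamma(\sigma\phi_i(y),w_i)-\Gamma(\sigma\phi_i(x),w_i).
$$
The expression in braces is the error of the trapezoidal rule, and equals $-\sigma^2\sum_{j,l}\phi_{ijl}w_jw_l/12+O(\sigma^3)$. Also $\phi_i(y)^2-\phi_i(x)^2=2\sigma\sum_j\phi_i\phi_{ij}w_j+O(\sigma^2)$. Thus each $\rho_i$ is $O(\sigma^3)$, and summing gives (1).

To make the expansions uniform, call $f(\sigma,x,w)$ *regular at $i$* if it has the following three properties.

- It involves only those $w_j$ with $j$ near $i$.
- For $|\sigma|\le1$, it and each of its $\sigma$-derivatives are bounded by fixed polynomials in the $|w_j|$ and $|\phi_j(x)|$ with $j$ near $i$.
- At $\sigma=0$, it and each of its $\sigma$-derivatives are polynomials in $w$ with coefficients local at $i$.

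By Assumption 1 and Lemma 1, the functions $\rho_i$, $\log p(\sigma\phi_i(x),w_i)$, and $h(x+\sigma w)$ for $h$ local at $i$, are all regular at $i$. Products and $\sigma$-derivatives of regular functions are regular. For regular $f$,
$$
\frac{d}{d\sigma}\mathbb E_x[f]=\mathbb E_x\Big[\partial_\sigma f+f\sum_{j\text{ near }i}\partial_\sigma\log p(\sigma\phi_j(x),w_j)\Big],
$$
and the new integrand is again regular. By iteration and Lemma 1, $\mathbb E_x[f]$ has a Taylor expansion of any order $m$ with local coefficients. The remainder is at most $|\sigma|^{m+1}$ times a fixed polynomial in the $|\phi_j(x)|$ with $j$ near $i$.

The symmetry $(\sigma,w)\mapsto(-\sigma,-w)$ shows that $\mathbb E_x[\rho]$ is even in $\sigma$. Given $x$, each $\rho_i$ is independent of the collection of $\rho_j$ with $j$ at distance more than two from $i$. Also $T$ is odd in $w$, so its variance under $\mu^{\otimes n}$ is $V$. Put $N(x)=\sum_i\{1+\phi_i(x)^{2M}\}$, where $M$ is a sufficiently large fixed integer. We obtain
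$$
\begin{gathered}
\mathbb E_x[\rho]=\sigma^4m_4+\sigma^6m_6+O(\sigma^7N),\qquad \operatorname{var}_x(\rho)=\sigma^6V+O(\sigma^7N),\\
\sum_i\mathbb E_x|\rho_i|^3\le C\sigma^9N,\qquad \sum_i\mathbb E_x[\rho_i^4]\le C\sigma^{12}N,\qquad V\le CN,
\end{gathered}\tag{12}
$$
where $m_4$, $m_6$ and $V$ are local sums.

**Step 2: the conditional mean.** We claim that
$$
\mathbb E[m_4^2]+\mathbb E[(m_6+V/2)^2]\le Cn. \tag{13}
$$
This is a conditional form of the relation between the mean and variance of $\rho$ studied in [11], and it comes from the same symmetry. Let $h$ be local at some index. The change of variables $(x,w)\mapsto(x+\sigma w,-w)$ gives
$$
\mathbb E[h(X)e^\rho]=\mathbb E[h(Y)]. \tag{14}
$$

For fixed $n$, the left-hand side may be differentiated repeatedly under the integral near $\sigma=0$. Indeed, by Lemma 1, its integrand with respect to $\pi\otimes\mu^{\otimes n}$ and each derivative of that integrand are bounded by a polynomial in $|w|$ and $|\nabla\phi(x)|$ multiplied by
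$$
\exp\{C_n|\sigma|(1+|w|^2+|\nabla\phi(x)|^2)\}.
$$
This is integrable for small $|\sigma|$, because the $w_j$ and $\phi_j(X)$ have sub-Gaussian tails (Lemma 2).

The coefficients of $\sigma^4$ and $\sigma^6$ on the left of (14) are therefore $\mathbb E[hm_4]$ and $\mathbb E[h(m_6+V/2)]$. By Step 1, those on the right are expectations of local functions, and so are bounded uniformly in $n$. Letting $h$ run through the $n$ summands of $m_4$, and then those of $m_6+V/2$, and adding gives (13).

**Step 3: part (i).** We use the Normal approximation for locally dependent sums in [9, Section 3.2]. Suppose that $\xi_1,\dots,\xi_n$ are centred with finite fourth moments, and that each is independent of the collection of variables outside a neighbourhood of at most $D$ indices. If their sum has variance $s^2>0$, then its Wasserstein-1 distance from the centred Normal law with variance $s^2$ is at most
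$$
C_D\Big\{s^{-2}\sum_i\mathbb E|\xi_i|^3+s^{-1}\Big(\sum_i\mathbb E[\xi_i^4]\Big)^{1/2}\Big\}.
$$
The distance is also at most $2s$, trivially.

Apply this given $X$, with $\xi_i=\rho_i-\mathbb E_X[\rho_i]$ and $\sigma=\ell_nn^{-1/6}$. Since $\mathbb E[N]\le Cn$, both moment sums tend to zero in probability by (12). The smaller of the two bounds then does so too. By (12) and (13),
$$
\mathbb E_X[\rho]+\sigma^6V/2\to0,\qquad \operatorname{var}_X(\rho)-\sigma^6V\to0
$$
in probability. The function $1\wedge e^z$ is bounded and 1-Lipschitz, and its mean under the Normal law with mean $-s^2/2$ and variance $s^2$ is $2\Phi(-s/2)$. Thus
$$
\mathbb E[1\wedge e^\rho]=2\,\mathbb E\big[\Phi(-\sigma^3\sqrt V/2)\big]+o(1).
$$
Finally, Step 1 gives $\mathbb E_x[|w|^2/n]=1+O(\sigma N/n)$ and $\operatorname{var}_x(|w|^2/n)\le CN/n^2$. So $|w|^2/n\to1$ in $L^1$, and (i) follows.

**Step 4: part (ii).** Let $\sigma=\ell n^{-1/6}\le1$. By the hypothesis, (13) and Lemma 2(iii), outside an event of probability $C/(n\sigma^4)\le C\ell^{-6}$ we have
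$$
N\le Cn,\qquad V\ge cn,\qquad |m_4|\le cn\sigma^2/16,\qquad |m_6+V/2|\le cn/16 .
$$
When these hold and $\sigma\le\sigma_0$, with $\sigma_0$ small enough, (12) gives $\mathbb E_x[\rho]\le-c\ell^6/4$ and $\operatorname{var}_x(\rho)\le C\ell^6$. Chebyshev's inequality yields
$$
\mathbb E[1\wedge e^\rho]\le e^{-c\ell^6/8}+C\ell^{-6}\le C\ell^{-6}.
$$
Since $\mathbb E[(|w|^2/n)^2]\le C$, the Cauchy–Schwarz inequality gives $n^{1/3}\mathcal E_n(\sigma)\le C\ell^2\min(1,\ell^{-3})$. ∎

### B.2 Section 3

*Proof of Theorem 2(ii).* For the Langevin design $S=0$ in (6). For either design of the theorem, (6) and the proof of part (i) therefore give the pointwise bound
$$
144(V_L-V)\ge c\sum_iv_{ii}^2+6S .
$$
By Lemma 2(ii), $\mathbb E[S^2]\le Cn$. By parts (iii) and (iv) of the same lemma and (12), with probability $1-O(1/n)$ we then have $V_L-V\ge cn$ and $V_L\le Cn$. On this event $V_L\ge cn$ and $\lambda^6V\le V_L$, for a constant $\lambda>1$.

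Let $\sigma_0$ be small enough for Proposition 1(ii) to apply to the Langevin design. Choose $\sigma_n=\ell_nn^{-1/6}\le\sigma_0$ attaining the supremum of $\mathcal E_n^L$ to within a factor $1-1/n$. Proposition 1(i), applied at the step size $n^{-1/6}$, shows that $n^{1/3}\mathcal E_n^L(\sigma_n)$ is bounded away from zero for large $n$. By Proposition 1(ii), $\ell_n$ is then bounded away from zero and infinity. Applying Proposition 1(i) to both designs, and using $\lambda^6V\le V_L$, gives
$$
n^{1/3}\mathcal E_n(\lambda\sigma_n)\ge\lambda^2n^{1/3}\mathcal E_n^L(\sigma_n)-o(1).
$$
As $\lambda\sigma_n\le\sigma_0$ for large $n$, the lower limit in the theorem is at least $\lambda^2$. ∎

### B.3 Section 4

*Proof of Theorem 3.* We first prove that (8) is sufficient, and then construct targets for each necessary condition.

**Sufficiency of (8).** Let $\pi\in\mathcal L$. For a pair $(i,j)$ write $A=\mathbb E[u_{ij}^2]$, $B=\mathbb E[v_{ij}^2]$ and $D=\mathbb E[u_{ij}v_{ij}]$. From $\mathbb E[\delta_i(\phi_i\phi_{ij}^2)]=0$ we get
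$$
B+2D=\mathbb E[|\phi_{ii}|\phi_{ij}^2]\ge0, \tag{15}
$$
so $D\ge-B/2$.

When $i=j$ this can be improved. Integration by parts gives $\mathbb E[\phi_i^6]=5\mathbb E[\phi_i^4|\phi_{ii}|]$, and Hölder's inequality then gives $\mathbb E[\phi_i^6]\le125\,\mathbb E|\phi_{ii}|^3$. Using Hölder's inequality again,
$$
B\le(\mathbb E[\phi_i^6])^{1/3}(\mathbb E|\phi_{ii}|^3)^{2/3}\le5\,\mathbb E|\phi_{ii}|^3 .
$$
With (15) this shows that $D\ge-2B/5$.

Now let $Q$ be a quadratic that is non-negative on a half-line $[k_*,\infty)$, and suppose that $D\ge k_*B$. The coefficient of $k^2$ in $Q$ is non-negative, and $AB\ge D^2$. If $B>0$ it follows that
$$
\mathbb E\,Q[u_{ij},v_{ij}]\ge B\,Q(D/B)\ge0.
$$
If $B=0$ then $D=0$, and the expectation is again non-negative. Applying this to $P-\tilde P$ and $R-\tilde R$ in (4) gives $\tilde\Theta\le\Theta$.

**Necessity of the condition on $P$.** Let $Q=\tilde P-P$, and suppose that $Q(k)>0$ for some $k\ge-2/5$. By continuity we may take $k>-2/5$ and $k\neq0$. It suffices to find a one-dimensional target in $\mathcal L$ with
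$$
\int Q[\phi''',\phi'\phi'']\,e^\phi\,dx>0,
$$
and we may ignore its normalisation. If $k>0$, take $\phi=-(2/k)\log\cosh x$, for which $\phi'''=k\phi'\phi''$.

If $k<0$, put $\alpha=-2/k>5$. The function $\alpha\log\cos x$ solves the same equation on $(-\pi/2,\pi/2)$, and we extend it to the line. Let $\chi$ be smooth and non-decreasing, with $\chi(s)=s$ on $[0,1]$ and $\chi(s)=2$ for $s\ge3$. For small $\epsilon>0$ define an even function $\phi$ by $\phi(0)=0$ and
$$
\phi''(x)=\begin{cases}-\alpha\epsilon^{-2}\chi(\epsilon^2\sec^2x),&|x|<\pi/2,\\ -2\alpha\epsilon^{-2},&|x|\ge\pi/2.\end{cases}
$$
After normalisation $e^\phi\in\mathcal L$, and $\phi=\alpha\log\cos x$ on the interval $|x|\le\arccos\epsilon$. The contribution of this interval to the integral is positive, and it increases as $\epsilon$ decreases. At distance $s$ beyond the interval,
$$
e^\phi\le\epsilon^\alpha e^{-s/\epsilon},\qquad |\phi'''|+|\phi'\phi''|\le C\epsilon^{-3}(1+s/\epsilon).
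$$
The remaining contribution is thus $O(\epsilon^{\alpha-5})$, and the integral is positive for small $\epsilon$.

**Necessity of the conditions on $R$.** Let $Q=\tilde R-R$, and suppose that $Q(k)>0$ for some $k\ne-1/2$. We construct a target in $\mathcal T$ with $\tilde\Theta>\Theta$, which is log-concave if $k>-1/2$. By continuity of $Q$, this proves both the remaining necessity in (i) and part (ii).

Put $f_0(x)=-x^2/2$ if $k>-1/2$, and $f_0(x)=x^2/2$ otherwise. The function $\psi_0=e^{kf_0}$ satisfies
$$
\int Q[\psi_0',f_0'\psi_0]\,e^{f_0}\,dx=Q(k)\int x^2e^{(1+2k)f_0}\,dx\in(0,\infty).
$$
By dominated convergence the integral remains positive when $\psi_0$ is multiplied by a sufficiently wide smooth cut-off. Call the resulting compactly supported function $\psi$, and let $\Psi'=\psi$. Choose a one-dimensional density $e^f\in\mathcal T$ such that $f-f_0$ is constant on the support of $\psi$. When $k>-1/2$ we take the standard Gaussian density.

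With $G=-\log\cosh$, define a target in $\mathcal T$ on $\mathbb R^{m+1}$ by
$$
\phi(x_0,\dots,x_m)=\text{const}+\sum_{i=1}^mf(x_i)+G(\eta),\qquad \eta=\epsilon\Big\{x_0+\sum_{i=1}^m\Psi(x_i)\Big\}.
$$
Changing variables from $x_0$ to $\eta$ shows that $\eta,X_1,\dots,X_m$ are independent. Their densities are proportional to $e^G$ and $e^f$, whatever the values of $m$ and $\epsilon$. For distinct $i,j\ge1$, uniformly in $x$ and $m$,
$$
u_{ij}=\epsilon^2G''(\eta)\psi(x_j)\psi'(x_i)+O(\epsilon^3),\qquad
v_{ij}=\epsilon^2G''(\eta)\psi(x_j)f'(x_i)\psi(x_i)+O(\epsilon^3).
$$
Consequently
$$
\mathbb E\,Q[u_{ij},v_{ij}]=\epsilon^4\,\mathbb E[G''(\eta)^2]\,\mathbb E[\psi(X_1)^2]\int Q[\psi',f'\psi]\,e^f\,dx+O(\epsilon^5).
$$
Fix $\epsilon$ so small that this is positive and $\epsilon\|\psi'\|_\infty\le1$. In the expression for $144(\tilde\Theta-\Theta)$ given by (4), there are $m(m-1)$ terms with this value, which does not depend on $m$. The other $3m+1$ terms are bounded uniformly in $m$. Hence $\tilde\Theta>\Theta$ for large $m$.

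The Hessian of $\phi$ is the sum of $G''(\eta)\nabla\eta\nabla\eta^\top$ and a diagonal matrix with entries $0$ and $f''(x_i)+\epsilon G'(\eta)\psi'(x_i)$. We have $G''<0$ and $|G'|\le1$, so both matrices are negative semi-definite when $f''=-1$. The target is therefore log-concave when $k>-1/2$.

**Strictness.** If (8) holds and $(\tilde P,\tilde R)\ne(P,R)$, then (8) fails with the designs interchanged. By necessity, some target in $\mathcal L$ has $\tilde\Theta<\Theta$. ∎

*Proof of Corollary 1.* Put $c=3-a$ and $s=a-1$, so that $c+s=2$ and $\tau=sq$. The quadratic expression in (9) equals
$$
F=3c^2-18c\tau+12\tau^2+5csq^2,
$$
and the discriminant of $R$ is $12F$. Thus (9) is equivalent to $R\le0$ on $\mathbb R$; when $c=0$, both conditions say that $\tau=0$. Necessity now follows from Theorem 3(ii).

For the converse, write the constant in (7) as $1+F_1/18$, where $F_1=3c^2-6c\tau+5\tau^2-12\tau$. We show that $F_1\le0$. This is clear if $c=\tau=0$. If $c>0$, then $F\le0$ implies $3c^2-18c\tau+12\tau^2\le0$. Hence $\tau\ge(3-\sqrt5)c/4>3c/16$, and in particular $s>0$. With $\lambda=c/s$ we have $q>3\lambda/16$, and so
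$$
F-F_1=\tau s\{6-6\lambda+(7+5\lambda)q\}\ge\tfrac3{16}\tau s\,(5\lambda^2-25\lambda+32)>0 .
$$
Thus $F_1\le0$, so $P\le P_L$ and $R\le0$ on $\mathbb R$. By (4), $\Theta\le\Theta_L$ on $\mathcal T$. Since $P$ has a real root and $P_L$ does not, Theorem 3(i) gives strict inequality for some target.

Finally, (9) fails for $a=1$, and holds for $a=3$ with $q=0$. For $1<a<3$ it has a solution $q$ exactly when the discriminant in $q$ is non-negative. This says that $27(a-1)\ge7a+3$, or $a\ge3/2$. ∎

## Appendix C. Technical results

**Lemma 1.** *For any design, $p(c,w)\le\exp\{\|b'\|_\infty|c|(1+|w|)\}$, and $\int|w|^mp(c,w)\mu(dw)\le C_m(1+|c|)^m$ for every $m\ge1$. The function $\log Z$ and all its derivatives grow at most polynomially.*

*Proof.* We have $|b(x)|\le\|b'\|_\infty|x|$, and Jensen's inequality gives $Z(c)\ge e^{-\|b'\|_\infty|c|}$. This proves the first bound. It implies that $p(c,w)\le e^{\epsilon w^2/2}$ when $|w|\ge C(1+|c|)$, with $\epsilon$ as in the definition of a design. Splitting the integral at this level gives the second bound. Since the derivatives of $b$ are bounded, it follows that $|Z^{(m)}(c)|/Z(c)\le C_m(1+|c|)^m$. The derivatives of $\log Z$ are polynomials in these ratios. ∎

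**Lemma 2.** *Let Assumption 1 hold.*

*(i) Each $\phi_i(X)$ is sub-Gaussian, uniformly in $i$ and $n$. If $h$ is a polynomial in the partial derivatives of $\phi$, then $\mathbb E[\delta_ih]=0$. Both statements also hold conditionally on $X_{-i}$, and for any single target in $\mathcal T$.*

*(ii) If $S=\sum_i\delta_ih_i$ with $h_i$ local at $i$, then $\mathbb E[S^2]\le Cn$.*

*(iii) For each integer $M\ge1$ there is $C$ such that $\mathbb P\{\sum_i\phi_i^{2M}>Cn\}\le C/n$.*

*(iv) There are $c,C>0$ such that $\mathbb P\{\sum_iv_{ii}^2<cn\}\le C/n$.*

*Proof.* (i) With $e_i$ the $i$th coordinate vector, we have $\phi(x+se_i)\ge\phi(x)+s\phi_i(x)-K_2s^2/2$. Exponentiating and integrating over $x_i$ gives
$$
\mathbb E[e^{s\phi_i}\mid X_{-i}]\le e^{K_2s^2/2}.
$$
All higher derivatives of $\phi$ are bounded. Hence $h\pi$ and $\partial_i(h\pi)=(\delta_ih)\pi$ are both integrable, and the integral of the latter over $x_i$ is zero. Only the bounds on derivatives have been used.

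(ii) By (i), $\mathbb E[S^2]=-\sum_i\mathbb E[h_i\partial_iS]$. Each $h_i\partial_iS$ is local at $i$, so its expectation is bounded.

(iii) Apply (ii) with $h_i=\phi_i^{2M-1}$. Since $\delta_ih_i=\phi_i^{2M}+(2M-1)\phi_i^{2M-2}\phi_{ii}\ge\phi_i^{2M}/2-C$, the claim follows from Chebyshev's inequality.

(iv) Let $I=\mathbb E[\phi_i^2\mid X_{-i}]$. The Cramér–Rao inequality for the conditional density gives $I\ge1/K$. By (i),
$$
I^2\le\mathbb E[\phi_i^4\mid X_{-i}]=-3\,\mathbb E[\phi_iv_{ii}\mid X_{-i}]\le3\big(I\,\mathbb E[v_{ii}^2\mid X_{-i}]\big)^{1/2},
$$
so $\mathbb E[v_{ii}^2\mid X_{-i}]\ge1/(9K^3)$.

Choose a set $J$ of at least $n/(K+1)$ pairwise non-adjacent indices. Given the coordinates outside $J$, the variables $v_{ii}^2$ with $i\in J$ are independent. Their conditional means are at least $1/(9K^3)$, and their conditional variances are bounded by (i). Chebyshev's inequality completes the proof. ∎
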